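# Stein Points Crystallise

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to approximate a posterior $P$ is to minimise a kernel Stein discrepancy (KSD) over distributions supported on a candidate set, such as a bounding box or a Monte Carlo sample. This paper determines what the minimiser looks like. Take the inverse multiquadric kernel with length scale $\ell$ and an analytic, light-tailed density $p$ on the line. Optimal reweighting of $n$ independent draws then leaves mass on only about $(\pi\ell)^{-1}\int\log_+(np)\asymp(\log n)^{3/2}$ sites. Locally these form a lattice of spacing $\pi\ell/\log n$. The Wasserstein error is asymptotic to $\pi\ell/(4\log n)$, against order $n^{-1/2}$ before reweighting. The same law governs the long-run behaviour of greedy Stein Points on a fixed candidate set. In every dimension, we prove that neither optimal weights nor KSD-optimal $n$-point sets attain any polynomial Wasserstein rate.

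## 1 Introduction

Consider the task of approximating a distribution $P$ on $\mathbb R^d$, whose density $p$ is known up to a constant, by a discrete distribution $Q$. A natural measure of success is the Wasserstein distance
$$W(Q,P)=\sup_{\mathrm{Lip}(h)\le1}\Big|\int h\,dQ-\int h\,dP\Big|.$$
This distance cannot be computed from an un-normalised density. Chen et al. (2018) therefore proposed to minimise a KSD instead, with the aim of avoiding the clustering seen in Monte Carlo output. They assessed the resulting *Stein Points* by $W$, but their theory gave a rate only for the KSD.

Much is now known about how small such discrepancies can be made. Relevant methods include optimal weighting (Liu and Lee, 2017; Hodgkinson et al., 2020), thinning (Riabiz et al., 2022; Li et al., 2024) and particle optimisation (Xu et al., 2022; Chen et al., 2025); see Liu et al. (2026) for a survey. The best-known failures of KSD concern multimodal targets (Wenliang and Kanagawa, 2020; Bénard et al., 2023). Sharp Wasserstein rates are available for independent samples (Fournier and Guillin, 2015) and for classical importance sampling (Coste and Goldman, 2026). We know of no published counterpart for KSD minimisers.

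The closest mathematical work comes from other fields. Smith (1971) used analyticity of an optimality condition to show that an optimal distribution is discrete. Dytso et al. (2020) and Polyanskiy and Wu (2020) bounded the number of atoms in Gaussian problems by Jensen's formula, and we borrow this step. Their functions are entire. The inverse multiquadric (IMQ) kernel is analytic only in a strip, and the same step gives a bound of just $e^{C\sqrt{\log n}}$ atoms. Finding the true number requires a different argument.

**Our Contribution.**

- On the line, we find the number of sites, their local density and spacing, and the Wasserstein error of the KSD-optimal distribution, all with exact constants. The results apply to Stein importance sampling and to greedy Stein Points in a bounding box.
- In every dimension, we show that optimal weights and budget-constrained Stein Points have Wasserstein error at least $e^{-C\sqrt{\log n}}$. They are therefore eventually worse than Monte Carlo.

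**Outline.** Section 2 fixes notation and Section 3 recalls the methods. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Supplement.

## 2 Background

### 2.1 Kernel Stein Discrepancy

We use the IMQ kernel
$$k(x,y)=\Phi(x-y),\qquad \Phi(z)=(1+\|z\|^2/\ell^2)^{-b},\qquad 0<b<1,$$
with reproducing kernel Hilbert space $\mathcal K$. This is the range of exponents for which Gorham and Mackey (2017) proved control of weak convergence.

Let $s=\nabla\log p$, let $\mathcal Tf=\nabla\cdot f+s\cdot f$, and let $k_0$ be the associated Stein kernel. For a distribution $Q$ with a finite mean, put
$$g_Q=\int[k(x,\cdot)s(x)+\nabla_xk(x,\cdot)]\,dQ(x),\qquad w_Q=\mathcal Tg_Q=\int k_0(x,\cdot)\,dQ(x).$$
The KSD is $D(Q)=\|g_Q\|_{\mathcal K^d}$, and we write $D(Q,Q')=\|g_Q-g_{Q'}\|_{\mathcal K^d}$. We use the standard identities
$$\int\mathcal Tf\,dQ=\langle f,g_Q\rangle,\qquad g_P=0,\qquad \int w_Q\,dQ=D(Q)^2,\qquad\int w_Q\,dP=0.$$

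### 2.2 Analytic Targets

**Definition 1 ($a$-analytic target).** We call $P$ *$a$-analytic* if two conditions hold. First, $\langle s(x),x\rangle\le-c\|x\|^2$ for some $c>0$ and all large $\|x\|$. Second, $s$ extends holomorphically to a neighbourhood of the tube $\{\|\operatorname{Im}z\|\le a\}$, with bounded derivative on the tube.

Gaussians are $a$-analytic for every $a$. The mixture $\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$ is $a$-analytic for $a<\pi/(2m)$. Logistic regression posteriors with Gaussian priors are $a$-analytic for small $a$.

## 3 Methods

### 3.1 Optimal Weights

For a compact *candidate set* $Y$, let $\mu_Y$ minimise $D$ over distributions on $Y$. When $Y$ is a sample, this is Stein importance sampling (Liu and Lee, 2017). Set $F=w_{\mu_Y}-D(\mu_Y)^2$. First-order optimality and the identities above give
$$F\ge0\text{ on }Y,\qquad F=0\text{ on }\operatorname{supp}\mu_Y,\qquad\int F\,dP=-D(\mu_Y)^2.\tag{1}$$

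### 3.2 Greedy Algorithm

Greedy Stein Points start from any $x_1\in Y$. Each subsequent $x_m\in Y$ minimises the KSD of $Q_m=\frac1m\sum_{i\le m}\delta_{x_i}$. Chen et al. (2018) took $Y$ to be a bounding box in their experiments. Taking $Y$ to be a sample gives Stein thinning.

### 3.3 Budget-Constrained Algorithm

Call $x_1,\dots,x_n\in\mathbb R^d$ *exchange-optimal* if no relocation of a single point lowers the KSD of their empirical measure. These are the fixed points of the Stein Greedy-$n$ algorithm. They include all global minimisers.

## 4 Theoretical Results

### 4.1 The Exact Law on the Line

The candidate set enters the answer through one number.

**Definition 2 (Regular candidate sets).** The *resolution* of a compact set $Y\subset\mathbb R$ is
$$\varepsilon=\sup_xp(x)\operatorname{dist}(x,Y),\qquad\text{and we write }N=\log(1/\varepsilon).$$
A sequence of candidate sets is *regular* if $\varepsilon\to0$ and $\min_Yp\ge\varepsilon N^{-K_0}$ for a fixed $K_0$.

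The intervals $\{p\ge u\}$ are regular as $u\to0$. Independent samples from $P$ are regular with probability tending to one. Our main result is proved in Section A.2.

**Theorem 1 (Crystallisation).** *Let $d=1$ and let $P$ be $\ell$-analytic. Along any regular sequence, the support of $\mu_Y$ is finite. It can be partitioned into* sites, *each a single point or two consecutive points of $Y$, so that the following hold.*

1. *For fixed $r>0$, uniformly in $x$, the number of sites meeting $[x,x+r]$ is*
$$\frac r{\pi\ell}\log_+\frac{p(x)}\varepsilon+o(N).$$
*The total number of sites is asymptotic to $(\pi\ell)^{-1}\int\log_+(p/\varepsilon)\,dx\asymp N^{3/2}$.*
2. *In any fixed bounded interval, the distances $h_j$ between consecutive sites satisfy*
$$\sum_j\Big(\frac{Nh_j}{\pi\ell}-1\Big)^2=o(N).$$
3. *The Wasserstein error is*
$$W(\mu_Y,P)=(1+o(1))\frac{\pi\ell}{4N},$$
*and no distribution with the same support does asymptotically better.*

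For example, let $P=\mathcal N(0,1)$ and $Y=[-L,L]$. Conditioning $P$ on this box causes an error of $e^{-(1+o(1))L^2/2}$. The KSD-optimal distribution on the box instead has about $2L^3/(3\pi\ell)$ atoms, and its error is about $\pi\ell/(2L^2)$.

The next two consequences are proved in Section A.3.

**Corollary 2 (Stein Importance Sampling).** *For $P$ as in Theorem 1, let $Y$ consist of $n$ independent draws from $P$. Then the conclusions of Theorem 1 hold in probability, with $1/n$ in place of $\varepsilon$ and $\log n$ in place of $N$.*

**Corollary 3 (Greedy Stein Points).** *In the setting of Theorem 1, uniformly in $m\ge1/\varepsilon$,*
$$\Big|W(Q_m,P)-\frac{\pi\ell}{4N}\Big|\le\frac{\pi\ell}{\log m}+o(1/N).$$

Thus the greedy algorithm has error of exact order $1/N$ at every step $m\ge\varepsilon^{-5}$.

### 4.2 No Polynomial Rate in Any Dimension

Our last result, proved in Section A.4, is less precise but holds for all $d$. Write $B_R$ for the centred ball of radius $R$.

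**Theorem 4 (No Polynomial Rate).** *Let $P$ be $a$-analytic on $\mathbb R^d$ for some $a>0$. There is a constant $C$, depending only on $P$ and $k$, such that:*

1. *If $Y\subset B_R$ with $R\ge1$, every distribution $Q$ on $\operatorname{supp}\mu_Y$ has $W(Q,P)\ge e^{-CR}$.*
2. *If $x_1,\dots,x_n$ is exchange-optimal and $n\ge2$, every distribution $Q$ on these points has $W(Q,P)\ge e^{-C\sqrt{\log n}}$.*

A sample of size $n$ from $P$ lies in a ball of radius $O(\sqrt{\log n})$ with high probability. Part 1 then also gives the bound $e^{-C\sqrt{\log n}}$. That optimal equal-weight rules can have repeated nodes was seen in polynomial quadrature by Gautschi and Yanagiwara (1974).

## 5 Conclusion

Full minimisation of the IMQ KSD concentrates mass on a small set. On the line this set is a lattice of logarithmic spacing, and optimal reweighting turns a polynomial Wasserstein error into a logarithmic one. This is compatible with fast integration of analytic functions, which the KSD does control.

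The exact law is proved only for $d=1$ and optimal weights, and we do not claim that Theorem 4 is sharp. Corollary 3 concerns a candidate set that stays fixed during the run. The Wasserstein rate remains open when the search region grows as quickly as in the convergence theorems of Chen et al. (2018). Our results are asymptotic and do not contradict good performance at small $n$.

# Supplement

## A Proofs of the Theoretical Results

By rescaling we take $\ell=1$. Positive constants $c,C$ may change between lines. They do not depend on $Y$ or $n$.

### A.1 Two Preliminary Lemmas

The spectral representation of $\mathcal K$ and Cauchy–Schwarz give
$$|f(x+iy)|\le(1-4\|y\|^2)^{-b/2}\|f\|_{\mathcal K}\qquad(\|y\|<1/2).$$
Hence, on a fixed tube around $\mathbb R^d$,
$$w_Q\text{ and its first two derivatives are bounded by }C(1+\|z\|)D(Q).\tag{2}$$

**Lemma 5 (Propagation of Smallness).** *Let $f$ be holomorphic, with $|f|\le1$, on the complex $4r$-neighbourhood of $B_R$. If $|f(x_0)|\ge e^{-A}$ for some $x_0\in B_R$, then every $x\in B_R$ satisfies*
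$$\sup_{\|z-x\|\le r}|f|\ge\exp(-2^{1+2R/r}A).$$

*Proof.* Let $m(x,r)$ denote the supremum. For $\|x-x'\|\le r$, Hadamard's three-circles theorem on complex lines gives $m(x',r)\le m(x,2r)\le m(x,r)^{1/2}$. Iterate along the segment from $x$ to $x_0$. ∎

In Sections A.1–A.3 we now take $P$ as in Theorem 1. Then $p$ extends without zeros to $|\operatorname{Im}z|\le1$. There $|p(x+iy)|\asymp p(x)$, because $s'$ is bounded.

**Lemma 6 (Analytic Test Functions).** *Let $0<\eta\le1/4$, and let $\psi$ be holomorphic with $|\psi|\le1$ on $|\operatorname{Im}z|\le\frac12+\eta$. Then*
$$\Big|\int\psi\,d(Q-Q')\Big|\le C\eta^{-1}D(Q,Q').$$

*Proof.* Put $\bar\psi=\psi-\int\psi\,dP$. Integrating along horizontal lines, define
$$f(z)=\frac1{p(z)}\int_{-\infty}^z\bar\psi p=-\frac1{p(z)}\int_z^\infty\bar\psi p.$$
Then $\mathcal Tf=\bar\psi$, and Definition 1 gives $|f(z)|\le C/(1+|z|)$.

The spectral density $\hat\Phi(\xi)$ is a multiple of $|\xi|^{b-1/2}K_{b-1/2}(|\xi|)$, where $K_\nu$ is the modified Bessel function. So $\hat\Phi(\xi)\ge ce^{-|\xi|}/(1+|\xi|)$. Plancherel's theorem on the two boundary lines yields
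$$\|f\|_{\mathcal K}^2\le C\eta^{-1}\int|\hat f(\xi)|^2e^{(1+2\eta)|\xi|}\,d\xi\le C\eta^{-1}.$$
The integral to be bounded equals $\langle f,g_Q-g_{Q'}\rangle$. ∎

### A.2 Proof of Theorem 1: Crystallisation

Write $\mu=\mu_Y$, $w=w_\mu$, $D=D(\mu)$, $R=\sqrt N$ and $\Omega=\log(p/\varepsilon)$. We assume throughout that $N$ is large.

We encode the sites in a product $B$ of hyperbolic tangents, a device from optimal quadrature in Hardy spaces (Andersson and Bojanov, 1984; Sugihara, 1997). The goal is to show that $p|B|$ has local size $\varepsilon^{1+o(1)}$ wherever $\Omega>0$. The upper bound follows by using $B$ as a test function. For the lower bound, we show that $F/B$ has negative real part on the line $\operatorname{Im}z=1$, where the kernel is singular. This sign carries a lower bound from one end of $Y$ across its whole length.

#### A.2.1 The Ends of the Candidate Set

The function $\Omega$ has exactly two zeros $a_-<0<a_+$, and $|a_\pm|\asymp R$. On any range $|x|\le CR$,
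$$|\Omega(x)|\asymp R\min_\pm|x-a_\pm|,$$
and $p$ changes by a bounded factor over distances of order $1/R$.

A *gap* is a component of $\mathbb R\setminus Y$. We claim that
$$\text{a gap whose closure contains }x,\text{ with }\Omega(x)\ge2\log R,\text{ has length at most }Ce^{-\Omega(x)}.\tag{3}$$
Indeed, let $h$ be the smaller of its length and $1/R$. Some point within $h$ of $x$ is at distance at least $h/2$ from $Y$. So $h\le Ce^{-\Omega(x)}<1/R$.

It follows that every gap has $P$-mass at most $CR^2\varepsilon$. Together with regularity, (3) also places the extreme points of $Y$ within $C(\log R)/R$ of $a_\pm$.

For $|x|\le CR$, define the measure $\rho_x(dy)=e^{-R(y-x)^2}\mu(dy)/p(y)$. On $|\operatorname{Im}y|\le3/4$ we have $|e^{-R(y-x)^2}p(x)/p(y)|\le e^{CR}$. For $\varphi$ holomorphic on that strip, Lemma 6 therefore gives
$$\Big|\int\varphi(y-x)\,\rho_x(dy)-\int\varphi(t)e^{-Rt^2}dt\Big|\le e^{CR}\frac D{p(x)}\sup|\varphi|.\tag{4}$$

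**Lemma 7 (A Priori Bounds).**

1. $\varepsilon e^{-CR}\le D\le CR^2\varepsilon$.
2. *Some $x_0$ within distance $C$ of $a_+$ or $a_-$ has $p(x_0)|F(x_0)|\ge cD^2$.*
3. *$F$ has at most $e^{CR}$ zeros in the convex hull of $Y$, counted with multiplicity.*

*Proof.* Apply (4) at $x=a_++2$ with $\varphi(t)=e^{-t^2}-e^{-1}$. The first integral is nonpositive and the second is at least $cR^{-1/2}$. This gives the lower bound on $D$.

By (1) and (2), the negative part of $F$ satisfies $F_-(x)\le CD(R+|x|)\operatorname{dist}(x,Y)$. Hence $D^2\le\int F_-\,dP\le CDR^2\varepsilon$, which completes part 1.

On a bounded gap of length $h$, (1) and (2) give $F_-\le CRDh^2$. By (3), the region $\Omega\ge K_1R$ thus contributes at most $CR^2D\varepsilon e^{-K_1R}$ to $\int F_-\,dP$. By (2), so does the region $\Omega\le-K_1R$. For a large constant $K_1$, these contributions sum to less than $D^2/2$. The remaining region has bounded length, which proves part 2.

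In particular $|F(x_0)|\ge De^{-CR}$. Apply Lemma 5 to $F/(CRD)$, and then Jensen's formula on $O(R)$ small discs. This proves part 3. ∎

We also need Lemma 6 for functions of linear growth:
$$|\psi(z)|\le1+|z|\text{ on }|\operatorname{Im}z|\le\tfrac12+\eta\quad\Longrightarrow\quad\Big|\int\psi\,d(\mu-P)\Big|\le CR\eta^{-1}D.\tag{5}$$
To see this, let $\chi$ be the indicator of $[-C_1R,C_1R]$ convolved with a standard Gaussian density. Then $|\psi\chi|\le CR$ on the strip. For large $C_1$, the remainder satisfies $\int|\psi|(1-\chi)\,d(\mu+P)\le\varepsilon^2\le D$.

By symmetry, we assume from now on that $x_0$ is near $a_+$.

#### A.2.2 Dividing Out the Zeros

List the zeros of $F$ in the convex hull of $Y$, with multiplicity, as $z_1\le\dots\le z_q$. The function $F$ is negative on the possibly empty intervals $(z_j,z_{j+1})$ of one parity of $j$. By (1), these intervals miss $Y$. Call the corresponding closed intervals $[z_j,z_{j+1}]$ *cells*.

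Each listed zero is an end of exactly one cell, except possibly $z_1$ and $z_q$. By (1), an unpaired zero is an extreme point of $Y$. We regard it as a cell with one end.

Assign each atom of $\mu$ to one cell containing it, and discard the cells that receive no atom. The atoms assigned to one cell form a *site*. A site is thus one point, or two consecutive points of $Y$. Define
$$B(z)=\pm\prod_j\tanh\frac{\pi(z-z_j)}2,\qquad G=F/B.$$
The product runs over the ends of the remaining cells. The sign is chosen so that $B>0$ on the convex hull of $Y$ outside the cells.

The function $G$ is holomorphic on $|\operatorname{Im}z|<1$ and real on the real axis. Also $B(z)B(z-i)=1$, so
$$G(z)=F(z)B(z-i).$$

Let $M$ be $R^2$ plus the number of sites. Then $M\le e^{C_0R}$ by Lemma 7. Any product of at most $4M$ factors of the above form is bounded by $1$ on $|\operatorname{Im}z|\le\frac12$. It is bounded by $C$ on $|\operatorname{Im}z|\le\frac12+\frac2M$.

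**Lemma 8 (Local Comparison).** *Let $B^*$ be such a product, and let $B^\flat$ be obtained from it by deleting at most two factors. For real $|x|\le CR$ and $|z-x|\le M^{-2}$,*
$$p(x)|B^\flat(z)|\le M^C\int_{|y-x|\le1/M}|B^*|\,dP.$$

*Proof.* The function $\tanh(\pi u/2)/u$ has bounded logarithmic derivative on $|\operatorname{Im}u|\le1/2$. So on $|z-x|\le1/M$ we have $|B^*|\asymp|T|$ for a polynomial $T$ of degree at most $4M$.

Markov's inequality bounds the maximum of $|T|$ on $[x-1/M,x+1/M]$ by $CM^3$ times its integral there. Bernstein's growth inequality extends this bound, up to a constant, to $|z-x|\le2M^{-2}$. Finally, apply the maximum principle to $B^\flat$ on a circle about $x$ of radius between $M^{-2}$ and $2M^{-2}$ that stays $cM^{-2}$ away from the deleted zeros. ∎

Set
$$H=D+\int|B|\,dP,\qquad E=\log(MH/D).$$
Since $\int B\,d\mu=0$, Lemma 6 gives $\int B\,dP\le CMD$. Moreover, $B$ is negative only within at most $M+2$ gaps. Using Lemma 7,
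$$H\le M^C\varepsilon,\qquad E\le CR.\tag{6}$$

#### A.2.3 Behaviour in the Strip

Let $z=x+i(1-\eta)$ with $0\le\eta\le1/2$. The function
$$y\mapsto k_0(y,z)=-\Phi''(z-y)+(s(y)-s(z))\Phi'(z-y)+s(y)s(z)\Phi(z-y)$$
is holomorphic on $|\operatorname{Im}y|\le1$, except on a vertical slit descending from $z-i$. The next two lemmas remove this slit in the same way.

Let $U$ be a vertical half-strip containing the slit. Let $\Gamma$ be the positively oriented part of $\partial U$ with imaginary part at least $-\tau_0$. Given a holomorphic weight with $\mathcal E(y,y)=1$, put
$$\Xi(y)=\frac1{2\pi i}\int_\Gamma k_0(\zeta,z)\,\mathcal E(y,\zeta)\frac{d\zeta}{\zeta-y},\qquad\psi=\Xi+k_0(\cdot,z)1_{U^c}.\tag{7}$$
The jumps across $\Gamma$ cancel, so $\psi$ is holomorphic on $|\operatorname{Im}y|<\tau_0$. To estimate $\Xi(y)$ near $\Gamma$, we indent $\Gamma$ away from $y$ by a quarter of its distance from the slit.

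**Lemma 9 (Sign on the Singular Line).** *For every sufficiently large constant $K$, and every $x\in I=[a_-+K,a_+-K]$ that is not an atom,*
$$\operatorname{Re}F(x+i)\le-p(x).$$
*Moreover, for $x\in I$, $0\le\eta\le R^{-2}$ and $z=x+i(1-\eta)$,*
$$|F(z)|\le Cp(x)\operatorname{dist}(z-i,\operatorname{supp}\mu)^{-b-2}.$$

*Proof.* Write $t=y-x$ and $\delta=c_0/R$. We choose $c_0$ small, then $A$ large, then $K$ large.

*Local masses.* Write $\operatorname{sinc}u=(\sin u)/u$. For $r\ge1/(AR)$, apply (4) to
$$\operatorname{sinc}^4(t/r)\qquad\text{and}\qquad(1-t^2/r^2)\operatorname{sinc}^4(t/r).$$
Both are bounded by $Ce^{3AR}$ on the strip, so the error in (4) is at most $e^{-R}$ when $K$ is large. The second function lies below the indicator of $[-r,r]$ and has integral $\pi r/6$. Hence, with constants independent of $A$,
$$\rho_x(|t|\le r)\le Cr,\qquad\mu\big(|t|\le1/(AR)\big)\ge\frac{cp(x)}{AR}.\tag{8}$$

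*Distant atoms.* Use (7) with $U=\{|\operatorname{Re}y-x|<\delta,\ \operatorname{Im}y<\delta\}$, $\tau_0=0.9$ and
$$\mathcal E(y,\zeta)=\frac{p(\zeta)}{p(y)}\,e^{-2Ru^2+3iRu}\operatorname{sinc}(Ru),\qquad u=y-\zeta.$$
On the contour, $|k_0|\le CR^{b+2}$. For real $y$ we have $|u|\ge c(\delta+|t|)$ and
$$|\mathcal E|\le C\frac{p(x)}{p(y)}\frac{e^{-Rt^2-R|\operatorname{Im}\zeta|/5}}{R|u|}.$$
Integrating along the contour gives
$$|\Xi(y)|\le CR^{b+2}\frac{p(x)}{p(y)}\frac{e^{-Rt^2}}{(1+R|t|)^2}.$$
By (8), $\int|\Xi|\,d(\mu+P)\le Cp(x)R^{b+1}$.

On $|\operatorname{Im}y|\le3/4$ we have $|\psi|\le e^{CR}(1+|y|)$. So (5) gives $|\int\psi\,d(\mu-P)|\le p(x)$ when $K$ is large. Finally,
$$k_0(y,z)p(y)=\partial_y\big[p(y)\big(\Phi'(z-y)+s(z)\Phi(z-y)\big)\big],$$
so $\int_{|t|\ge\delta}k_0\,dP$ consists of two boundary terms of size $Cp(x)R^{b+1}$. Combining these estimates,
$$F(z)=\int_{|t|<\delta}k_0(y,z)\,d\mu(y)+O\big(p(x)R^{b+1}\big),\tag{9}$$
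with a constant independent of $A$ and $K$. Together with (8), this proves the second assertion.

*Nearby atoms.* At $z=x+i$ we have $1+(z-y)^2=-2it(1+it/2)$ and $|s(y)-s(z)|\le C$. Therefore
$$k_0(y,x+i)=-b(b+1)\,t^{-2}(-2it)^{-b}\big(1+O(|t|+R^2t^2)\big).$$
The argument of $(-2it)^{-b}$ is $\pm\pi b/2$. Since $b<1$, a small choice of $c_0$ ensures $\operatorname{Re}k_0\le-c|t|^{-b-2}$ for $0<|t|<\delta$. By (8) and (9),
$$\operatorname{Re}F(x+i)\le(C-cA^{b+1})\,p(x)R^{b+1}.$$
Taking $A$ large proves the first assertion. ∎

**Lemma 10 (Upper Bound for the Quotient).** *On $|\operatorname{Im}z|<1$,*
$$|G(z)|\le H(1+|z|)^2\Big(\frac M{1-|\operatorname{Im}z|}\Big)^C.$$

*Proof.* First let $z=x+i(1-\eta)$ with $0<\eta\le1/2$. Use (7) with
$$U=\{|\operatorname{Re}y-x|<\eta/M,\ \operatorname{Im}y<-\eta+\eta/M\},\qquad\tau_0=\tfrac12+\tfrac2M,\qquad\mathcal E=\frac{B(y)}{B(\zeta)}.$$
The modulus $|B(x-i\tau)|$ increases with $\tau\in(0,1)$, and $|B'/B|\le CM/\eta$ near $\Gamma$. So $|B|\ge c|B(z-i)|$ on the contour.

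Put $L=(M/\eta)^C(1+|z|)^2/|B(z-i)|$, and note that $|B(z-i)|\le1$. Then $|\Xi|\le L|B|$ on the real axis, and $|\psi|\le CL(1+|y|)$ on $|\operatorname{Im}y|\le\frac12+\frac1M$.

The set $U$ misses the real axis, $\Xi$ vanishes at the atoms, and $\int k_0(y,z)\,dP(y)=0$. Hence, by (5),
$$|w(z)|=\Big|\int\psi\,d(\mu-P)+\int\Xi\,dP\Big|\le CRMLH.$$
Since $G(z)=(w(z)-D^2)B(z-i)$, the claim follows for $\operatorname{Im}z\ge1/2$. Conjugation gives it for $\operatorname{Im}z\le-1/2$.

Between these lines, $G(z)/(z+2i)^2$ tends to zero at infinity. The maximum principle completes the proof. ∎

#### A.2.4 Carrying the Lower Bound Inwards

The next lemma is the main step. Its loss in the exponent is linear in the distance travelled, whereas the loss in Lemma 5 is exponential.

**Lemma 11 (Lower Bound in the Interior).** *Fix $K$ large enough. For each fixed $r\in(0,1]$ and all $x_1\in[a_-+K+4,\,a_+-K-4]$,*
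$$\int_{x_1-r}^{x_1+r}|B|\,dP\ge D\,e^{-C_rER}.$$

*Proof.* For an interval $J$, write $\sigma(J)=D^{-1}\int_J|B|\,dP$. Note that $\sigma(J)\le e^E$.

Let $\eta_0=M^{-C_2}$, with $C_2$ a large constant. Having fixed $C_2$, take $K$ so large that all cells within distance $1$ of $I$ have length at most $\eta_0$. This is possible by (3) and $M\le e^{C_0R}$. These cells have two ends.

Consider $z=x+i(1-\eta)$ with $x\in I$, $\eta\le\eta_0$ and $\operatorname{dist}(z-i,\operatorname{supp}\mu)\ge\eta_0$. Lemmas 8 and 9 give
$$|G(z)|\le M^{C_3}\eta_0^{-b-2}D\,\sigma([x-1/M,x+1/M]),\tag{10}$$
where $C_3$ does not depend on $C_2$. If $z-i$ is also within $3\eta_0$ of both ends of a cell, those two factors of $B$ improve $\eta_0^{-b-2}$ to $\eta_0^{-b}$.

*Two-constants estimate.* By Lemma 10, $|G|\le De^{CE}$ for $|\operatorname{Re}z|\le CR$ and $|\operatorname{Im}z|\le1-\eta_0$. Let $J\subset I$ be an interval of fixed length. Above and below the middle half of $J$, on the lines $\operatorname{Im}z=\pm(1-\eta_0)$, (10) gives $|G|\le De^{CE}\sigma(J)$. The two-constants theorem in a rectangle of bounded length yields
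$$|G(z)|\le De^{CE}\sigma(J)^\theta.\tag{11}$$
This holds on the vertical segment through the centre of $J$, for $|\operatorname{Im}z|\le1-\eta_0$. It also holds at real points at bounded distance from $J$. The exponent $\theta\in(0,1)$ depends only on $|J|$ and that distance.

Put $x_2=a_+-K-1$. Lemma 7 and the bound $p|B|\le M^CH$ from Lemma 8 give $|G(x_0)|\ge De^{-CE}$. So (11) implies
$$\sigma([x_2-3,x_2-1])\ge e^{-CE}.\tag{12}$$

*A weighted contour integral.* Take $\lambda\in\frac\pi2+2\pi\mathbb N$ with $\lambda\le M$, and set
$$X=\int_{x_1-1/M}^{x_2+1/M}e^{\lambda(x_2-x)}|B|\,dP,\qquad\sigma_1=\sigma([x_1-r,x_1+r]).$$
Let $T$ be the real $\eta_0$-neighbourhood of the cells. Start from the boundary of the rectangle $[x_1,x_2]\times[0,1]$. Lower its top side by $\eta_0$ above $T$, and add vertical joins. The integral of $G(z)e^{\lambda(x_2-z)}$ around this contour is zero. We take imaginary parts.

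- The bottom side contributes nothing, because the integrand is real there.
- On the part of the top that was not lowered, $e^{-i\lambda}=-i$ and $B(x)>0$. Lemma 9 gives $\operatorname{Re}G(x+i)\le-p(x)|B(x)|$. So this part contributes, in absolute value, at least
$$\int_{[x_1,x_2]\setminus T}e^{\lambda(x_2-x)}|B|\,dP.$$
- The lowered parts and joins have total length at most $5M\eta_0$. By the improved form of (10), they contribute at most $CM^{C_3+1}\eta_0^{1-b}X$. This is at most $X/4$ for large $C_2$.
- By (10), (11) and Lemma 10, the two vertical sides contribute at most
$$De^{CE}\big(1+e^{\lambda(x_2-x_1)}\sigma_1^\theta\big).$$

The last expression also bounds the part of $X$ outside $[x_1,x_2]$. By Lemma 8, the part of $X$ over $T\cap[x_1,x_2]$ is at most $M^C\eta_0X$, which is at most $X/4$ for large $C_2$. Absorbing the two terms $X/4$, we obtain
$$X\le De^{CE}\big(1+e^{C\lambda R}\sigma_1^\theta\big).$$

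On the other hand, (12) gives $X\ge De^{\lambda-CE}$. None of these constants depends on $\lambda$. Choose $\lambda$ within $2\pi$ of a sufficiently large multiple of $E$. This is allowed, since $E\le CR$ and $M\ge R^2$. Then $\sigma_1^\theta\ge e^{-CER}$. ∎

By (6) and Lemma 11, every unit interval meeting the convex hull of $Y$ lies within bounded distance of a point where $|B|\ge e^{-CN}$. Each zero in that interval contributes a factor of at most $1-c$ to $|B|$ at that point. Thus
$$B\text{ has at most }CN\text{ zeros in any unit interval, and }M\le CR^3.\tag{13}$$

#### A.2.5 Improving the Exponent

To obtain exact constants we need a better bound on $E$.

**Lemma 12 (Negligible Loss).** $E=o(R)$.

*Proof.* By (13), it suffices to show that $H\le De^{o(R)}$.

Let $S_\pm$ be the two intervals on which $|\Omega|\le C_4\log R$, with $C_4$ large. They contain the extreme points of $Y$ and have length $O((\log R)/R)$. By (3), a cell not contained in one of them has length at most $CR^{-C_4}$. Call such cells *short*.

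Let $j_0=R/\sqrt{\log R}$. Form $B^*$ from $B$ as follows. Square the factors of the one-ended cells. For each sign, if $S_\pm$ contains at most $j_0$ cells, square the factors of its two-ended cells as well. Choose the overall sign so that $B^*\ge0$ outside the cells whose factors were not squared.

If $S_\pm$ contains more than $j_0$ cells, then $|B^*|\le(C(\log R)/R)^{j_0}$ on it. In that case $\int_{S_\pm}|B^*|\,dP\le D$. By Lemma 8 and (13), the short cells contribute at most a quarter of $\int|B^*|\,dP$ when $C_4$ is large. Lemma 6 gives $\int B^*\,dP\le CMD$. Therefore $\int|B^*|\,dP\le CMD$, and Lemma 8 gives
$$p|B^*|\le M^CD\qquad(|x|\le CR).$$

Put $\Delta=1/\log R$. At distance at least $2\Delta$ from $a_\pm$, removing the extra factors gives
$$p|B|\le M^CD\,(C/\Delta)^{4j_0+2}=De^{o(R)}.$$

It remains to treat $|x-a_\pm|\le2\Delta$. On the disc $|z-a_\pm|\le1/2$ we have $|pB|\le De^{CR}$. Remove from this disc the two real segments $2\Delta\le|x-a_\pm|\le1/2$. The harmonic measure of the circle, seen from the central segment, tends uniformly to zero with $\Delta$. So the two-constants theorem extends the bound $De^{o(R)}$ to the central segment.

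Finally, the region $|x|>CR$ has $P$-mass at most $D$ for large $C$. Integrating gives $H\le De^{o(R)}$. ∎

#### A.2.6 Counting the Sites

Let $Z$ be the counting measure of the real zeros of $B$, and put $\Lambda(t)=\log\coth(\pi|t|/2)$. Then $-\log|B|=\Lambda*Z$ on the real axis.

Lemma 8, (6) and (13) give
$$\Lambda*Z\ge\Omega-O(\log R)\qquad(|x|\le CR).\tag{14}$$
For fixed $r$, uniformly in $x_1$ as in Lemma 11, Lemmas 11 and 12 give
$$\min_{|x-x_1|\le r}\Lambda*Z(x)\le\Omega(x_1)+o(N).\tag{15}$$

Take any sequence of points $x_1\in[a_-,a_+]$ whose distance from $a_\pm$ tends to infinity. By (13), we may pass to a subsequence on which $\Omega(x_1)/N\to\omega$ and $Z(x_1+\cdot)/N\to Z_\infty$ vaguely. These measures have uniformly bounded mass on unit intervals. So their convolutions with $\Lambda$ converge as distributions.

By (14), $\Lambda*Z_\infty\ge\omega$ almost everywhere. By (15) and lower semicontinuity of $\Lambda$, every interval contains a point where $\Lambda*Z_\infty\le\omega$. Since $\Lambda*Z_\infty$ is itself lower semicontinuous, this inequality holds everywhere. Thus $\Lambda*Z_\infty=\omega$ almost everywhere.

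Now
$$\Lambda(t)=2\sum_{j\ge1\text{ odd}}\frac{e^{-j\pi|t|}}j,\qquad\hat\Lambda(\xi)=\sum_{j\ge1\text{ odd}}\frac{4\pi}{j^2\pi^2+\xi^2}.$$
The transform is smooth and positive, with $\hat\Lambda(0)=\pi/2$. It follows that $Z_\infty=(2\omega/\pi)\,dx$. Each site, with at most two exceptions, accounts for two zeros. This proves the local count along such sequences.

At bounded distance from $a_\pm$, (15) supplies a nearby point with $|B|\ge e^{-o(N)}$. So the count there is $o(N)$, as required. Further outside there are no sites. This proves the uniform local count, and summing over $O(R)$ unit intervals proves the rest of part 1.

#### A.2.7 Wasserstein Error and Spacing

*Lower bound.* Fix a bounded interval $J$. It contains $(|J|/\pi+o(1))N$ sites. Their total diameter is $o(1)$ by (3), and they come within $o(1)$ of both ends of $J$. So the distances between them satisfy $\sum h_j=|J|-o(1)$. By Cauchy–Schwarz,
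$$\int_J\operatorname{dist}(x,\operatorname{supp}\mu)\,dx\ge\frac14\sum h_j^2\ge(1-o(1))\frac{\pi|J|}{4N}.\tag{16}$$
Approximating $p$ from below by step functions gives
$$\int\operatorname{dist}(x,\operatorname{supp}\mu)\,dP\ge(1-o(1))\frac\pi{4N}.$$
This integral is a lower bound for $W(Q,P)$ whenever $Q$ is supported on $\operatorname{supp}\mu$.

*Upper bound.* We use the classical extremal function for the sign (see Vaaler, 1985). There is an odd entire function $S$ of exponential type $1$ such that $\vartheta=(\operatorname{sgn}-S)/2$ has $\|\vartheta\|_1=\pi/2$. Put $\vartheta_\omega(x)=\vartheta(\omega x)$.

Let $h$ be $1$-Lipschitz with $h(0)=0$. Clipping $h$ at $\pm CR$ leaves it unchanged on $Y$ and changes its $P$-integral by at most $\varepsilon$. The function $h_\omega=h-h'*\vartheta_\omega$ is then bounded by $CR$ and has spectrum in $[-\omega,\omega]$. Hence $|h_\omega(x+iy)|\le CRe^{\omega|y|}$. Lemma 6 with $\eta=1/\omega$ gives
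$$\|h-h_\omega\|_\infty\le\frac\pi{2\omega},\qquad\Big|\int h_\omega\,d(Q-Q')\Big|\le CR\omega e^{\omega/2}D(Q,Q').\tag{17}$$

Since $\int\vartheta=0$, we also have $|\int(h-h_\omega)\,dP|\le\|\vartheta_\omega*p\|_1=o(1/\omega)$. Take $\omega=2N-20\log N$ and use $D\le CN\varepsilon$. This gives $W(\mu,P)\le(1+o(1))\pi/(4N)$ and proves part 3.

*Spacing.* The measures $N\operatorname{dist}(x,\operatorname{supp}\mu)\,dP$ have total mass tending to $\pi/4$. By (16), their lower limit on every interval is at least its mass under $(\pi/4)P$. So they converge weakly to $(\pi/4)P$, and both inequalities in (16) are asymptotic equalities. Expanding $\sum(Nh_j/\pi-1)^2$ now proves part 2. ∎

### A.3 Proofs of Corollaries 2 and 3

**Corollary 2.** We have $P(p<u)\le Cu$ for small $u$. So, with probability tending to one, $\min_Yp\ge1/(n\log n)$. By the standard bound on uniform spacings, with probability tending to one every gap also has $P$-mass at most $2(\log n)/n$.

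On these events, $Y\subset[-C\sqrt{\log n},C\sqrt{\log n}]$. On such a range, $p$ changes by a bounded factor over distances $(\log n)^{-1/2}$. The bound on gaps therefore gives $\varepsilon\le(\log n)^C/n$. Evaluating at $\max Y+(\log n)^{-1/2}$ gives $\varepsilon\ge(\log n)^{-C}/n$. Thus $Y$ satisfies Definition 2 with $N=\log n+O(\log\log n)$, and Theorem 1 applies. ∎

**Corollary 3.** We follow the greedy argument of Riabiz et al. (2022). In the Hilbert space of $k_0$, put
$$e_m=m(w_{Q_m}-w),\qquad u_m=m^2\big(D(Q_m)^2-D^2\big)=\|e_m\|^2+2m\langle e_m,w\rangle.$$
By (1), $\langle e_m,w\rangle=\sum_{i\le m}F(x_i)\ge0$. Also $\max_Yk_0(x,x)\le CN$. Comparing the greedy choice with a draw from $\mu$ gives
$$u_{m+1}\le(1+1/m)u_m+CN.$$
Hence $D(Q_m,\mu)^2\le u_m/m^2\le CN(1+\log m)/m$.

Apply (17) with $\omega=\log m-20\log\log m$. For $m\ge1/\varepsilon$, this gives $W(Q_m,\mu)\le\pi/\log m+o(1/N)$. The triangle inequality and Theorem 1 finish the proof. ∎

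### A.4 Proof of Theorem 4: No Polynomial Rate

In both cases we find an analytic function that vanishes on the support but is not too small. The following lemma shows that such a function cannot have finely spread zeros. It is in the spirit of the discrete Remez inequality of Yomdin (2011).

**Lemma 13 (Dense Zeros).** *There are constants $c_d,K_d>0$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on the centred complex ball of radius $K_dr$, and real at real points. Suppose that, for an integer $m\ge1$, half the volume of $B_r$ lies within $c_dr/m$ of real zeros of $f$. Then $|f|\le2^{-m}$ on the complex ball of radius $r$.*

*Proof.* We use two published facts about a nonzero real polynomial $T$ of degree at most $m$.

- For $\varrho\le r/m$, the points of $B_r$ within $\varrho$ of its zero set have volume at most $C_dm\varrho r^{d-1}$ (Wongkew, 1993).
- For measurable $A\subset B_r$, $\sup_{B_r}|T|\le(4d|B_r|/|A|)^m\sup_A|T|$ (Brudnyi and Ganzburg, 1973).

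Let $T$ be the Taylor polynomial of $f$ of degree $m$. Then $|f-T|<\eta:=(4/K_d)^m$ on the complex ball of radius $2r$.

A point of $B_r$ within $c_dr/m$ of a real zero of $f$ either has $|T|\le\eta$ or lies within $c_dr/m$ of $\{T^2=\eta^2\}$. For small $c_d$, the first fact shows that $|T|\le\eta$ on a quarter of $B_r$. The second fact gives $|T|\le(16d)^m\eta$ on $B_r$. Bernstein's growth inequality in each coordinate then gives $|T|\le C_d^m\eta$ on the complex ball of radius $r$. Take $K_d$ large. ∎

**Reduction.** Suppose $f$ is real at real points, vanishes on the support in question, and is holomorphic with $|f(z)|\le C(R+\|z\|)D$ on a fixed tube. Suppose also that
$$\sup_{B_{CR}}|f|\ge De^{-CR^2}.\tag{18}$$
Divide $f$ by $CRD$. Lemma 5 gives a supremum of at least $\exp(-e^{CR})$ on a fixed small complex ball about the origin.

Let $h$ be the $P$-mean distance to the support. If $h$ is small, Markov's inequality shows that Lemma 13 applies with $m=\lfloor c/h\rfloor$. Thus $m\le e^{CR}$, and so $h\ge e^{-CR}$. Every $Q$ on the support has $W(Q,P)\ge h$. It remains to verify (18).

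**A lower bound on the KSD.** Write $k(x,y)=\int e^{-t\|x-y\|^2}v(dt)$, where $v$ is the Gamma distribution with shape $b$. Then $D^2=\int D_t^2\,v(dt)$, where $D_t$ is the KSD of the Gaussian kernel $e^{-t\|x-y\|^2}$.

Let $Q$ be supported in $B_r$ with $r\ge1$, let $t\in[1,2]$, and let $\|y\|=Cr$ with $C$ large. For $x\in B_r$, the vector $s(x)+2t(y-x)$ has component at least $1$ along $y$. Therefore
$$D_t\ge\Big\|\int e^{-t\|y-x\|^2}[s(x)+2t(y-x)]\,dQ(x)\Big\|\ge e^{-Cr^2},\qquad\text{so}\quad D(Q)\ge e^{-Cr^2}.\tag{19}$$

**Part 1.** Take $f=F$, and note that $D\le CR$. By (2) and (19), the region outside a sufficiently large ball $B_{CR}$ contributes at most $D^2/2$ to $\int|F|\,dP$. By (1), $\sup_{B_{CR}}|F|\ge D^2/2$. With (19), this proves (18).

**Part 2.** Let $D$ and $w$ now refer to the empirical measure of $x_1,\dots,x_n$. We first show that, for any point set and all large $r$,
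$$\frac1{n^2}\sum_{\|x_i\|>r}\|s(x_i)\|^2\le\frac43D^2+Ce^{-cr^2}.\tag{20}$$

Let $t$ range over a compact subset of $(0,\infty)$ of $v$-measure at least $0.99$. Put $\phi_t(z)=(4t/\pi)^{d/4}e^{-2t\|z\|^2}$, so that $\phi_t*\phi_t=e^{-t\|\cdot\|^2}$. Then
$$D_t^2=\int\Big\|\frac1n\sum_i\phi_t(u-x_i)[s(x_i)+4t(u-x_i)]\Big\|^2du.$$

For $\|u\|\ge r/2$, let $\alpha_i(u)$ be the component of the $i$th summand along $s(u)$. Since $s$ is Lipschitz,
$$\alpha_i(u)\ge\phi_t(u-x_i)\big[\max(\|s(u)\|,\|s(x_i)\|)-C\|u-x_i\|\big].$$
Because $\|s(u)\|\ge c\|u\|$, the negative part of $\alpha_i$ is at most $Ce^{-c\|u\|^2}$. If $\|x_i\|>r$ and $r$ is large, its positive part satisfies
$$\int_{\|u\|\ge r/2}(\alpha_i^+)^2\,du\ge0.99\|s(x_i)\|^2.$$
Using $\sum(\alpha_i^+)^2\le(\sum\alpha_i^+)^2$, we obtain
$$\frac{0.99}{n^2}\sum_{\|x_i\|>r}\|s(x_i)\|^2\le\big(D_t+Ce^{-cr^2}\big)^2\le1.1D_t^2+Ce^{-cr^2}.$$
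Integrating over $t$ proves (20).

Take $r$ to be a large multiple of $\sqrt{\log n}$. If some point lies outside $B_r$, then (20) gives $D\ge c/n$. Otherwise (19) applies. In either case $D\ge n^{-C}$.

Now use exchange-optimality. Replace $x_i$ by a draw from $P$ and average the change in $n^2D^2$, which is nonnegative. This gives
$$w(x_i)\le\frac{k_0(x_i,x_i)+\int k_0(y,y)\,dP(y)}{2n}\le\frac{\|s(x_i)\|^2+C}{2n}.$$

Let $R$ be a still larger multiple of $\sqrt{\log n}$. Outside $B_R$, the right side is at most $3\|s(x_i)\|^2/(5n)$. By (20),
$$D^2=\frac1n\sum_iw(x_i)\le\sup_{B_R}|w|+\frac45D^2+Ce^{-cR^2}.$$
Hence $\sup_{B_R}|w|\ge D^2/6$.

By (2) and $\int w\,dP=0$, we also have $|\int_{B_R}w\,dP|\le CDe^{-cR^2}$. So $w$ oscillates by at least $cD^2$ on $B_R$. Some partial derivative $f=\partial_jw$ therefore reaches $cD^2/R$ there, and satisfies (18).

Finally, $\nabla_{x_i}D^2=(2/n)\nabla w(x_i)$, so exchange-optimality forces $f$ to vanish at every $x_i$. The reduction above completes the proof. ∎
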